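\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hg}{\widehat{\nabla}f}
\newcommand{\mg}{\widetilde{\nabla}f}
\newcommand{\tg}{\overline{\nabla}f}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\lead}[1]{\medskip\noindent\textbf{#1}}

\title{Understanding the Limits of Ensemble Hypergradients in Hyperparameter Optimization:\\ Sharp Variance Bounds and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based hyperparameter optimization (HPO) follows a hypergradient estimated from finitely many samples. Zhou, Shu, Liu and Meng recently proposed averaging this estimate over $U$ splittings of the data, and stated a variance bound proportional to $1/U$ at a fixed hyperparameter. We show that this bound is false, and we determine the correct one. Our upper bound covers every splitting design, iterative and implicit differentiation, any number of inner steps, and any modulus of continuity of the inner Hessian. It holds uniformly over hyperparameters, does not depend on the model dimension, and contains no logarithm of the sample size. We prove lower bounds that match it up to universal constants, both at a single hyperparameter and over large balls. A second lower bound applies to all estimators. It identifies the minimax rate of hypergradient estimation and shows how many splittings are needed to attain it. With $N$ samples and a $\beta$-H\"older Hessian, the optimal squared error decays as $N^{-\beta}$. Without a modulus of continuity, no estimator is uniformly consistent.
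\end{abstract}

\section{Introduction}

The accuracy of a learning method often depends on many hyperparameters, such as regularization coefficients and sample weights. Search methods become impractical when there are more than a few of them. Gradient-based HPO instead differentiates the validation loss through the training procedure \cite{pedregosa,franceschi,lorraine}.

Formally, given a training loss $g$ and a validation loss $\ell$, one considers the bilevel problem
\begin{equation}\label{eq:bilevel}
\min_{\lambda\in\Lambda} f(\lambda):=\E\,\ell(\lambda,\hat\theta^*(\lambda);z),
\qquad
\hat\theta^*(\lambda)=\arg\min_{\theta\in\R^r}\frac1m\sum_{j=1}^m g(\lambda,\theta;z_j),
\end{equation}
where $\Lambda\subset\R^p$ and $z,z_1,\dots,z_m$ are independent draws from a distribution $P$. The hypergradient $\tg:=\nabla f$ is approximated by iterative differentiation (ITD) or approximate implicit differentiation (AID), after $K$ inner gradient steps. For a fixed dataset, the error of these approximations is well understood \cite{grazzi20}.

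Zhou et al.\ \cite{zhou} drew attention to the error caused by the data. They split $N$ samples in $U$ ways, each time into $m$ training and $n$ validation samples, and average the resulting hypergradients. For this ensemble hypergradient (EHG) $\hg$, with mean $\mg$, they use the decomposition
\[
\E\|\hg(\lambda)-\tg(\lambda)\|^2
=\underbrace{\E\|\hg(\lambda)-\mg(\lambda)\|^2}_{\text{Variance}}
+\underbrace{\|\mg(\lambda)-\tg(\lambda)\|^2}_{\text{Bias}^2}.
\]
Their main theorems bound the variance by a multiple of $(1/m+1/n)/U$.

Three issues remain. First, the proof treats splittings of one dataset as independent, and the stated bound is false (Section~\ref{sec:close}). Second, a bound at a fixed $\lambda$ does not control the error at a hyperparameter selected from the data. Third, without lower bounds one cannot tell whether another estimator would do better.

We address all three. Let $\alpha$ be the inner step size, $\mu$ the strong convexity constant, $L$ the smoothness constant, $M$ the Lipschitz constant of $\ell$, and $\sigma$ the level of gradient noise. Put $\tau=(1-(1-\alpha\mu)^K)/\mu$ and $\kappa=1+L\tau$. If the inner Hessian has modulus of continuity $\rho t^\beta$, the worst-case variance of EHG with random or disjoint validation sets has exact order
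\begin{equation}\label{eq:headline}
M^2\kappa^2\min\Big\{1,\ \frac{d}{Un}+\Big(\kappa+\frac{\kappa^2\sigma^2}{M^2}\Big)\frac dN
+\rho^2\tau^2\Big(\frac{\tau^2\sigma^2d}{N}\Big)^{\beta}\Big\}.
\end{equation}
Here $d=1$ at a fixed hyperparameter. For the supremum over a ball, $d$ equals $p$ times a logarithm of the radius. The hidden constants are universal, and Theorem~\ref{thm:lower} gives the parameter range of the lower bound. Table~\ref{tab} compares this result with earlier ones.

\begin{table}[t]
\centering\small
\caption{Statistical guarantees for hypergradient estimation. The models differ between rows.}\label{tab}
\begin{tabular}{llll}
\toprule
Work & Setting & Error (not squared) & Lower bound\\
\midrule
\cite{grazzi23} & fixed $\lambda$, fresh samples & $N^{-1/2}$ & --\\
\cite{oymak} & uniform, one split, training set held fixed & $\sqrt{p\log n/n}$ & --\\
\cite{kbo} & uniform, one split, kernel inner problem & $m^{-1/2}+n^{-1/2}$ & --\\
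\cite{obigrad} & uniform, conditional-moment problem & $N^{-1/2}$ & order in $N$\\
\cite{zhou} & fixed $\lambda$, $U$ splits & $(Un)^{-1/2}$ (claimed) & --\\
This paper & fixed or uniform, any design, finite $K$ & square root of \eqref{eq:headline} & all parameters\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.

(1) We bound the error of ITD and AID for every splitting design, uniformly in $\lambda$ and with exponential tails (Theorem~\ref{thm:upper}).

(2) We show that the variance bound is attained for every design, and that its training part is a lower bound for every estimator (Theorem~\ref{thm:lower}). In particular, the assumptions of \cite{zhou} alone permit no uniform rate of convergence.

(3) We determine how many splittings make EHG minimax optimal (Section~\ref{sec:design}), and we transfer the error bound to hyperparameters chosen from the data (Section~\ref{sec:gen}).

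Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} states the main results. Sections~\ref{sec:design} and~\ref{sec:gen} give their consequences, and Section~\ref{sec:related} discusses related work. The proofs are in the appendices.

\section{Preliminary}\label{sec:prelim}

Norms of vectors are Euclidean and norms of matrices are operator norms, unless marked otherwise. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

\subsection{Hyperparameter Optimization with Several Splittings}

Let $z_1,\dots,z_N$ be i.i.d.\ from $P$, where $N=m+n$ and $1\le n\le m$. A \emph{design} is a list of validation sets $V_1,\dots,V_U\subset\{1,\dots,N\}$, each of size $n$. The design is fixed. A random design that is independent of the data is handled by conditioning on it. With $w=(\lambda,\theta)$, put
\[
\hat G_u(w)=\frac1m\sum_{j\notin V_u}g(w;z_j),\qquad G(w)=\E\,g(w;z),\qquad
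b_j=\frac{\#\{u:j\in V_u\}}{Un}.
\]
The validation weights $b=(b_1,\dots,b_N)$ form a probability vector.

\subsection{Gradient-based HPO}

Let $\mathsf G$ be $G$ or one of the $\hat G_u$. From a fixed point $\theta_0$, run
\[
\theta_{k+1}=\theta_k-\alpha\nabla_\theta\mathsf G(w_k),\qquad w_k=(\lambda,\theta_k),
\]
for $K$ steps. For a validation sample $z$, both ITD and AID then perform $Z$ backward steps:
\begin{equation}\label{eq:adjoint}
c_0=\nabla_\theta\ell(w_K;z),\qquad c_{i+1}=(I-\alpha H_i)c_i,\qquad
\phi(\lambda;z)=\nabla_\lambda\ell(w_K;z)-\alpha\sum_{i<Z}J_ic_i .
\end{equation}
Here $H_i=\nabla^2_{\theta\theta}\mathsf G(w_{k(i)})$ and $J_i=\nabla^2_{\lambda\theta}\mathsf G(w_{k(i)})\in\R^{p\times r}$, and sums over steps start at $0$. The two methods differ only in the index $k(i)$:
\begin{itemize}
\item ITD has $Z=K<\infty$ and $k(i)=K-1-i$.
\item AID with the fixed-point solver has $k(i)=K$. We allow $K=\infty$ (exact inner solution) and $Z=\infty$ (exact linear solve).
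\end{itemize}
Unless stated otherwise, unmarked symbols refer to $\mathsf G=G$ and symbols with a hat refer to $\mathsf G=\hat G_u$. The ensemble hypergradient of \cite{zhou} is
\[
\hg(\lambda)=\frac1{Un}\sum_{u=1}^U\sum_{j\in V_u}\hat\phi_u(\lambda;z_j).
\]
All summands have the same law, so $\mg=\E\hg$ is the same for every design. Under Assumption~\ref{as:1} below, $\mg=\tg$ when $K=Z=\infty$, by the implicit function theorem and dominated convergence.

\section{Rethinking the Variance of Hypergradient Estimation}\label{sec:main}

\subsection{Existing Error Analysis}

We start from the convexity and smoothness conditions of \cite{zhou}. Throughout, $g(0;z)$, $\nabla g(0;z)$ and $\ell(0;z)$ are integrable.

\begin{assumption}\label{as:1}
For every $z$, the function $g(\cdot;z)$ is $C^2$, with $\nabla^2_{\theta\theta}g\succeq\mu I\succ0$ and $\|\nabla^2g\|\le L$. The function $\ell(\cdot;z)$ is $M$-Lipschitz with $L$-Lipschitz gradient, and need not be convex. The step size satisfies $0<\alpha\le2/(L+\mu)$.
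\end{assumption}

\begin{assumption}\label{as:2}
For some $\sigma>0$ and all $z$, $\lambda\in\Lambda$ and $k\le K$, the population iterates satisfy $\|\nabla_\theta g(w_k;z)-\nabla_\theta G(w_k)\|\le\sigma$.
\end{assumption}

At a single hyperparameter, the mean-square version of Assumption~\ref{as:2} suffices for our variance bound. That version appears, with $\sigma=M$ and at every $w$, in \cite[Lemma~18]{zhou}. We write
\[
q=1-\alpha\mu,\qquad \tau=\alpha\sum_{i<\max\{K,Z\}}q^i,\qquad \kappa=1+L\tau .
\]
Thus $\tau\asymp\min\{\alpha\max\{K,Z\},1/\mu\}$, and $\kappa$ increases to $1+L/\mu$ with the number of steps.

Theorems~10 and~14 of \cite{zhou} assert that $\E\|\hg(\lambda)-\tg(\lambda)\|^2$ is at most a bias term, which vanishes as $K,Z\to\infty$, plus
\begin{equation}\label{eq:claimed}
\frac{2M^2}{U}\Big(\frac{(1+L/\mu)^2}{m}+\frac1n\Big)\quad\text{(ITD)},\qquad
\frac{2M^2}{U}\Big(\frac{6L^2/\mu^2}{m}+\frac{1+4L^2/\mu^2}{n}\Big)\quad\text{(AID)}.
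\end{equation}

\subsection{A Close Look at Overlapping Splittings}\label{sec:close}

Take $p=r=1$, $L=2\mu$ and $K=Z$. Let $z$ be a fair random sign, and set
\[
g=\tfrac\mu2\theta^2-\mu\lambda\theta,\qquad \ell=Mz\theta .
\]
Then $\tg=0$ and $\hg=M\mu\tau\sum_jb_jz_j$. As $K\to\infty$, the mean squared error tends to $M^2\|b\|^2$, which is at least $M^2/N$ for every design. For $m=4n$, the two expressions in \eqref{eq:claimed} equal $32.5M^2/(UN)$ and $230M^2/(UN)$. Both bounds therefore fail once $U>230$, even if all splittings are distinct.

A second obstruction is present already for $U=1$. The hypergradient evaluates a Hessian at a random point, so its variance depends on how fast the Hessian varies. We record this as follows.

\begin{assumption}\label{as:3}
There is a concave nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ such that $\|\nabla^2g(w;z)-\nabla^2g(w';z)\|\le\omega(\|w-w'\|)$ for all $w,w',z$.
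\end{assumption}

This loses no generality, because $\omega_0(t)=2L\,\mathbf 1\{t>0\}$ is always a valid choice.

\subsection{Theoretical Analysis of Hypergradient Estimation Error}

We measure the size of $\Lambda$ by a covering condition. Put
\[
\eta(t)=\frac{\kappa^2Lt}{\min\{M,\sigma\}}+\kappa\tau\,\omega(\kappa t).
\]

\begin{definition}
A number $d\ge1$ is \emph{admissible} for $\Lambda$ if, for every integer $i\ge0$, there is a map $\Pi_i:\Lambda\to\Lambda$ with at most $e^{(i+1)d}$ values such that $\eta(\|\lambda-\Pi_i\lambda\|)\le2^{-i}$ on $\Lambda$.
\end{definition}

For a finite set, $\max\{1,\log|\Lambda|\}$ is admissible. Now let $\Lambda$ be a ball of radius $R$, let $\omega(t)=\rho t^\beta$ with $0<\beta\le1$, and define $r_0$ by $\eta(r_0)=1$. Then $\eta(2^{-i/\beta}r_0)\le2^{-i}$, and the ball has an $\varepsilon$-net of size at most $(1+2R/\varepsilon)^p$. Hence the following value, which does not depend on $N$ or $r$, is admissible:
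\begin{equation}\label{eq:ball}
d=p\max\{\log(1+2R/r_0),\,1/\beta\}.
\end{equation}

Our bounds consist of a validation term and a training term:
\begin{align*}
\cV_d(b)&=\min_{b=b'+b''}\big(\|b'\|_1+\sqrt d\,\|b''\|\big)\le\min\{1,\sqrt d\,\|b\|\},\\
\cT_d&=\min\Big\{1,\ \sqrt{\frac{\kappa d}{N}}+\frac{L\delta_d}{M}+\tau\,\omega(\delta_d)\Big\},
\qquad \delta_d=\tau\sigma\sqrt{\frac dN}.
\end{align*}
Note that $\cV_1(b)=\|b\|$. The quantity $\delta_d$ is the scale on which the trained model fluctuates. The three summands in $\cT_d$ come from sampling noise in the Hessian, from the displacement of the validation gradient, and from the displacement of the Hessian.

\subsubsection{Upper Bound for the ITD and AID Algorithms}

We first bound the variance and all higher moments.

\begin{lemma}\label{lem:var}
Let Assumptions~\ref{as:1}--\ref{as:3} hold and let $d$ be admissible for $\Lambda$. For ITD, for AID, and for every design,
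\[
\Big(\E\sup_{\lambda\in\Lambda}\|\hg(\lambda)-\mg(\lambda)\|^{2d}\Big)^{1/(2d)}\le CM\kappa\big(\cV_d(b)+\cT_d\big).
\]
\end{lemma}

Adding the bias gives the full error bound.

\begin{theorem}\label{thm:upper}
Under the conditions of Lemma~\ref{lem:var},
\begin{equation}\label{eq:upper}
\Big(\E\sup_{\lambda\in\Lambda}\|\hg(\lambda)-\tg(\lambda)\|^{2d}\Big)^{1/(2d)}
\le \mathrm{Err}:=B+CM\kappa\big(\cV_d(b)+\cT_d\big).
\end{equation}
The bias $B=\sup_\Lambda\|\mg-\tg\|$ does not depend on $U$ or on the design. If $D=\sup_\Lambda\E\|\theta_0-\hat\theta^*(\lambda)\|$ is finite, then, with $q^\infty=0$,
\begin{equation}\label{eq:bias}
B\le\frac{LM}{\mu}q^Z+\kappa LDq^K+\alpha\kappa M\sum_{i<Z}q^i\,\omega\big(Dq^{k(i)}\big).
\end{equation}
\end{theorem}

\noindent\textbf{Remark.} The mean squared supremum is at most $\mathrm{Err}^2$. By Markov's inequality, the supremum is at most $e\cdot\mathrm{Err}$ with probability at least $1-e^{-2d}$, and $d$ may be increased freely. For Lipschitz Hessians, \eqref{eq:bias} recovers the rates $Kq^K$ and $q^K+q^Z$ of \cite{grazzi20}. Other AID solvers are also covered: a linear solve with relative error $\varsigma$ differs from the case $Z=\infty$ by at most $\varsigma LM/\mu$.

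\subsubsection{Matching Lower Bounds}

Let $\mathcal P$ be the class of problems $(g,\ell,P)$ that satisfy Assumptions~\ref{as:1}--\ref{as:3} with given $\mu,L,M,\sigma,\omega$, and with $r=2$ and $\theta_0=0$.

\begin{theorem}\label{thm:lower}
Consider ITD or AID with $K=Z\ge2$, $L\ge16\mu$ and $L\tau\ge1$. Assume one of the following.
\begin{enumerate}
\item[(i)] $\Lambda=\{0\}$ and $d=1$, with $\sigma$ and $\omega$ arbitrary.
\item[(ii)] $\omega(t)=\rho t^\beta$ with $\rho>0$ and $0<\beta\le1$, $\kappa\sigma^2\ge M^2$, $p\ge2$, $\Lambda=\{\|\lambda\|\le R\}$ with $R\ge R_0$, and $d$ is given by \eqref{eq:ball}. Here $R_0$ depends only on $L,M,\sigma,\tau,\rho,\beta$.
\end{enumerate}
Then, for all $m\ge n\ge1$ and every design,
\begin{align}
\sup_{\mathcal P}\ \E\sup_{\lambda\in\Lambda}\|\hg(\lambda)-\mg(\lambda)\|^2&\asymp M^2\kappa^2\big(\cV_d(b)^2+\cT_d^2\big),\label{eq:sharp}\\
\inf_{\hat h}\sup_{\mathcal P}\ \E\sup_{\lambda\in\Lambda}\|\hat h(\lambda)-\mg(\lambda)\|^2&\asymp M^2\kappa^2\,\cT_d^2 .\label{eq:minimax}
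\end{align}
The infimum is over all estimators, possibly randomized, that know $g$ and $\ell$ and observe $z_1,\dots,z_N$. For $K=Z=\infty$, \eqref{eq:minimax} is the minimax risk for the true hypergradient $\tg$.
\end{theorem}

\noindent\textbf{Remark.} Three consequences are worth noting.

(1) For $\omega=\omega_0$ we have $\cT_1=1$. Under the assumptions of \cite{zhou} alone, the minimax risk is therefore of order $M^2\kappa^2$ for every $N$. The zero estimator already achieves this order.

(2) For $L=M=\sigma=\rho=1$, the minimax risk is of order $\min\{\kappa^2,\kappa^{4+2\beta}(d/N)^\beta\}$. With Lipschitz Hessians and large $N$, this is $\kappa^6d/N$.

(3) The bounds \eqref{eq:claimed} do not involve $K$, but the true worst-case variance does. With $\alpha=1/L$ we have $\kappa\asymp\min\{K,L/\mu\}$. In the Lipschitz case above, the variance grows as $K^6$ until $K$ reaches $L/\mu$.

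\section{Theoretically Inspired Choice of the Splittings}\label{sec:design}

The design enters \eqref{eq:sharp} only through $\cV_d(b)$, which can be minimized directly.

\begin{proposition}\label{prop:design}
Let $N_U=\min\{Un,N\}$. Every design satisfies $\cV_d(b)^2\ge\min\{1,d/N_U\}$. Equality holds if the $V_u$ are disjoint, or if they cover all indices equally often. If the $V_u$ are independent and uniformly random, then $\E\,\cV_d(b)^2\le2\min\{1,d/N_U\}$.
\end{proposition}

Since $\cT_d^2\ge\min\{1,d/N\}$, the worst-case variance of these designs in the setting of Theorem~\ref{thm:lower} is of order
\[
M^2\kappa^2\big(\min\{1,d/(Un)\}+\cT_d^2\big).
\]
This gives \eqref{eq:headline}. The factor $1/U$ thus applies to the validation term only. EHG attains the minimax rate exactly when $\min\{1,d/(Un)\}=O(\cT_d^2)$.

In particular, $U=\lceil N/(\kappa n)\rceil$ splittings always suffice, and further splittings change the worst-case variance by at most a constant factor. Full cross-validation is minimax optimal for any number of folds, including leave-one-out, and so is a $1/\kappa$ fraction of its folds.

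\section{Generalization of Gradient-based HPO}\label{sec:gen}

Because Theorem~\ref{thm:upper} is uniform in $\lambda$, it applies at any hyperparameter that the outer loop selects.

\begin{proposition}\label{prop:gen}
Under the conditions of Theorem~\ref{thm:upper}, let $\Lambda$ be convex and compact.
\begin{enumerate}
\item[(1)] For ITD, let $\hat f$ be the validation loss after $K$ steps, averaged over the splittings. Every data-dependent $\hat\lambda\in\Lambda$ satisfies
\[
\E\big[f(\hat\lambda)-\min_\Lambda f\big]\le\E\big[\hat f(\hat\lambda)-\min_\Lambda\hat f\big]+\operatorname{diam}(\Lambda)\,\mathrm{Err}.
\]
\item[(2)] Let $\omega(t)=\rho t$ and $L_f=(1+L/\mu)^2(L+M\rho/\mu)$. For ITD or AID, run $\lambda_{t+1}=\operatorname{Proj}_\Lambda(\lambda_t-\hg(\lambda_t)/L_f)$ from $\lambda_0\in\Lambda$. The gradient mapping $\mathcal G(\lambda)=L_f\big(\lambda-\operatorname{Proj}_\Lambda(\lambda-\tg(\lambda)/L_f)\big)$ satisfies, for every $T$,
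\[
\frac1T\sum_{t<T}\E\|\mathcal G(\lambda_t)\|^2\le\frac{8L_f(f(\lambda_0)-\min_\Lambda f)}{T}+10\,\mathrm{Err}^2 .
\]
\end{enumerate}
\end{proposition}

\noindent\textbf{Discussion.} The excess error bounds in \cite[Section~7]{zhou} contain a factor that grows exponentially in $KT$. The statistical term above does not depend on $T$ and stays bounded in $K$. In exchange, it depends on $d$.

\section{Related Work}\label{sec:related}

\noindent\textbf{Hypergradient estimation.} The estimator and the question studied here are due to Zhou et al.\ \cite{zhou}. Our bias bound adapts the argument of Grazzi et al.\ \cite{grazzi20} to a general modulus. Mean squared error bounds at a fixed hyperparameter, with fresh samples and Lipschitz second derivatives, appear in \cite{ji21,grazzi21,grazzi23}. The oracle lower bounds of \cite{jiliang,chen} count queries rather than observations. From that literature we borrow the device of coupling $\lambda$ to a weakly curved inner direction.

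\lead{Generalization of bilevel programs.} Bao et al.\ \cite{bao} use algorithmic stability. The closest uniform results are the following. Oymak et al.\ \cite{oymak} control the validation hypergradient for a fixed training set. El Khoury et al.\ \cite{kbo} control both samples for kernel problems with $C^3$ losses, and deduce guarantees for gradient descent in the same way as our Proposition~\ref{prop:gen}. For nonparametric conditional-moment problems, El Khoury et al.\ \cite{obigrad} obtain the rate $N^{-1/2}$ and prove its optimality in $N$ by reduction to a Bernoulli mean. Their model is not contained in ours. What is new here is a two-sided bound that is sharp jointly in the design, the conditioning, the number of inner steps, the Hessian regularity and the number of hyperparameters.

\lead{Variance of cross-validation.} For scalar risk estimates, it is well known that repeated splitting cannot remove sampling variance \cite{nadeau,arlot}. O'Connell and Speiser \cite{oconnell} give an exact variance identity in which the weights $b_j$ appear, with coefficients that depend on the learner and the distribution. The example in Section~\ref{sec:close} is an instance of this known effect. Our results determine the size of the remaining variance for hypergradients and show that no other estimator avoids it.

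\lead{Proof techniques.} We use Dudley's chaining, the inequalities of Pinelis \cite{pinelis} and Montgomery-Smith \cite{ms}, and the standard method of testing against a mixture \cite{tsybakov}. Bounding the second moment of a random Hessian by its mean is familiar from least-squares analysis \cite{bach}. We combine it with a telescoping sum along the backward recursion.

\section{Conclusion}

We have determined the worst-case variance of ensemble hypergradients and the minimax rate of hypergradient estimation. Averaging over splittings reduces the validation term. The training term depends on the conditioning and on the regularity of the inner Hessian, and no estimator can remove it.

\lead{Limitations and future work.} The lower bounds are worst-case statements, and the hard problems may depend on $N$. A particular problem may gain more from averaging. Sharpness is proved for the variance with $K=Z$, and is not claimed for the bias bound \eqref{eq:bias} or for Proposition~\ref{prop:gen}. The lower bound over a ball requires a large radius and $\kappa\sigma^2\ge M^2$, and it concerns the supremum rather than the iterates of a given outer algorithm. Nonconvex inner problems are not covered.

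\appendix

\section{Proof of the Upper Bounds in Section~\ref{sec:main}}

Write $\|X\|_{L^s}=(\E\|X\|^s)^{1/s}$. For a process on $\Lambda$, write $\|X\|_*=\big\|\sup_\lambda\|X(\lambda)\|\big\|_{L^{2d}}$. We often use $N/2\le m\le N$.

\subsection{Some auxiliary lemmas}

By Assumption~\ref{as:1}, the inner update is $q$-Lipschitz in $\theta$, and $\|I-\alpha H_i\|\le q$. Hence, for any training objective $\mathsf G$,
\begin{equation}\label{eq:size}
\|c_i\|\le Mq^i,\qquad \|\phi\|\le M\kappa .
\end{equation}

\begin{lemma}\label{lem:pert}
Consider two copies of \eqref{eq:adjoint} with the same $z$ and $Z$, but possibly different evaluation points and training objectives. Mark the second by primes. Then
\begin{align}
\|c_i'-c_i\|&\le q^iL\|w_K'-w_K\|+\alpha\sum_{l<i}q^{i-1-l}\|(H_l'-H_l)c_l\|,\label{eq:p1}\\
\|\phi'-\phi\|&\le\kappa L\|w_K'-w_K\|+\alpha\sum_{i<Z}\Big(\|(J_i'-J_i)c_i\|+L\tau\|(H_i'-H_i)c_i\|\Big).\label{eq:p2}
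\end{align}
\end{lemma}

\begin{proof}
Iterating $c'_{i+1}-c_{i+1}=(I-\alpha H_i')(c_i'-c_i)-\alpha(H_i'-H_i)c_i$ gives \eqref{eq:p1}. For \eqref{eq:p2}, write $J_i'c_i'-J_ic_i=J_i'(c_i'-c_i)+(J_i'-J_i)c_i$, use $\|J_i'\|\le L$, and sum \eqref{eq:p1} over $i$.
\end{proof}

\begin{lemma}\label{lem:cont}
Fix a training objective and samples $z,\tilde z$. Let primes denote evaluation at $\lambda'$, and let $t=\|\lambda-\lambda'\|$. Then:
\begin{enumerate}
\item[(a)] $\|\nabla_\theta g(w_k';\tilde z)-\nabla_\theta g(w_k;\tilde z)\|\le\sigma\eta(t)$ for $k\le K$.
\item[(b)] $\|\phi'-\phi\|\le\kappa^2Lt+\kappa\tau M\omega(\kappa t)\le M\eta(t)$.
\item[(c)] If $A$ is $\nabla^2_{\theta\theta}g(\cdot;\tilde z)$ or $\nabla^2_{\lambda\theta}g(\cdot;\tilde z)$, then $\|A(w'_{k(i)})c_i'-A(w_{k(i)})c_i\|\le\gamma_i\eta(t)$, for numbers $\gamma_i$ with $\alpha\sum_{i<Z}\gamma_i\le2M$.
\end{enumerate}
\end{lemma}

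\begin{proof}
From $\|\theta'_{k+1}-\theta_{k+1}\|\le q\|\theta_k'-\theta_k\|+\alpha Lt$ we get $\|w_k'-w_k\|\le\kappa t$. This proves (a), and (b) follows from \eqref{eq:size} and \eqref{eq:p2}. By \eqref{eq:p1}, the left side of (c) is at most
\[
Mq^i\omega(\kappa t)+L\big(q^iL\kappa t+\alpha iq^{i-1}M\omega(\kappa t)\big).
\]
Since $\omega(\kappa t)\le\eta(t)/(\kappa\tau)$ and $L\kappa t\le M\eta(t)/\kappa$, we may take
$\gamma_i=\frac M\kappa\big(q^i/\tau+Lq^i+L\alpha iq^{i-1}/\tau\big)$.
Finally, $\alpha^2\sum_{i<Z}iq^{i-1}\le\tau^2$, so $\alpha\sum_i\gamma_i\le M(1+2L\tau)/\kappa\le2M$.
\end{proof}

We use two inequalities that follow from \cite[Theorems~3.5 and~4.1]{pinelis}. Let $X_j$ be independent centered vectors in a Euclidean space of any dimension, with $\|X_j\|\le a_j$. For $s\ge2$,
\begin{align}
\Big\|\sum_jX_j\Big\|_{L^s}&\le C\sqrt s\,\|a\|,\label{eq:hoeff}\\
\Big\|\sum_jX_j\Big\|_{L^s}&\le C\Big(s\sum_j\E\|X_j\|^2\Big)^{1/2}+Cs\max_ja_j.\label{eq:ros}
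\end{align}
We also use an elementary fact: the maximum of at most $e^s$ nonnegative variables has $L^s$ norm at most $e$ times the largest of their $L^s$ norms.

\begin{lemma}\label{lem:chain}
Let $X_j$ be independent centered processes on $\Lambda$ with $\|X_j(\lambda)-X_j(\lambda')\|\le a_j\eta(\|\lambda-\lambda'\|)$, and let $X=\sum_jX_j$. Then $\|X-X\circ\Pi_0\|_*\le C\sqrt d\|a\|$. If also $\|X_j(\lambda)\|\le a_j$, then $\|X\|_*\le C\sqrt d\|a\|$.
\end{lemma}

\begin{proof}
We have $X-X\circ\Pi_0=\sum_{i\ge0}(X\circ\Pi_{i+1}-X\circ\Pi_i)$. The pair $(\Pi_i\lambda,\Pi_{i+1}\lambda)$ takes at most $e^{s}$ values, where $s=(2i+3)d\ge2d$. Passing through $\lambda$ shows that $X_j$ differs by at most $2^{1-i}a_j$ between the two points of a pair. By \eqref{eq:hoeff}, the $i$th term has $*$-norm at most $C2^{-i}\sqrt{(2i+3)d}\,\|a\|$. Summing over $i$ proves the first claim. For the second, apply \eqref{eq:hoeff} with $s=2d$ at the at most $e^d$ values of $\Pi_0$.
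\end{proof}

\subsection{The error caused by the training sample}

\begin{lemma}\label{lem:train}
For every splitting $u$ and every fixed $z$, $\ \|\hat\phi_u(\cdot;z)-\phi(\cdot;z)\|_*\le CM\kappa\cT_d$.
\end{lemma}

\begin{proof}
We drop the index $u$. By \eqref{eq:size} we may assume $\cT_d<1$, so that $\kappa d\le N$.

\emph{Step 1: the iterates.} Contraction of the empirical update gives
\[
\|\hat\theta_{k+1}-\theta_{k+1}\|\le q\|\hat\theta_k-\theta_k\|+\alpha\|\nabla_\theta\hat G(w_k)-\nabla_\theta G(w_k)\|.
\]
The population iterate $w_k$ is not random. By Assumption~\ref{as:2} and Lemma~\ref{lem:cont}(a), Lemma~\ref{lem:chain} applies to the last difference with $a_j=2\sigma/m$. Therefore $\|\hat\theta_k-\theta_k\|_*\le C\delta_d$ for all $k\le K$, using Fatou's lemma if $k=\infty$. Concavity gives $\omega(x)\le\omega(\delta_d)(1+x/\delta_d)$, and hence
\[
\big\|\omega(\|\hat\theta_k-\theta_k\|)\big\|_*\le C\omega(\delta_d).
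\]
This is the only use of Assumption~\ref{as:2}. If $\Lambda$ is a point and $d=1$, additivity of variances replaces Lemma~\ref{lem:chain}, so the mean-square version suffices.

\emph{Step 2: reduction to the population trajectory.} Define the centered averages
\[
Y_i^J=\big(\nabla^2_{\lambda\theta}\hat G(w_{k(i)})-J_i\big)c_i,\qquad
Y_i^H=\big(\nabla^2_{\theta\theta}\hat G(w_{k(i)})-H_i\big)c_i,
\]
and put $W=\alpha\sum_{i<Z}(\|Y_i^J\|+L\tau\|Y_i^H\|)$. The vectors $c_i$ depend on $\lambda$ and $z$, but not on the training sample. Apply \eqref{eq:p2} with the empirical system as the primed copy, and move each empirical Hessian from $\hat w_{k(i)}$ to $w_{k(i)}$ by Assumption~\ref{as:3}. Step~1 yields
\begin{equation}\label{eq:red}
\|\hat\phi-\phi\|_*\le C\kappa L\delta_d+C\kappa M\tau\omega(\delta_d)+\|W\|_* .
\end{equation}

\emph{Step 3: Hessian noise at a fixed $\lambda$.} Let $A_i=\nabla^2_{\theta\theta}g(w_{k(i)};\tilde z)$ with $\tilde z\sim P$, and let $v_i^2=\E\|(A_i-H_i)c_i\|^2$. Since $A_i^2\preceq LA_i$ and $\alpha L\le2$,
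\[
v_i^2\le Lc_i^\top H_ic_i-\|H_ic_i\|^2
\le\frac L{2\alpha}\big(2\alpha c_i^\top H_ic_i-\alpha^2\|H_ic_i\|^2\big)
=\frac L{2\alpha}\big(\|c_i\|^2-\|c_{i+1}\|^2\big).
\]
Factor the difference of squares and apply the Cauchy--Schwarz inequality. One of the two sums telescopes, so by \eqref{eq:size},
\[
\alpha\sum_{i<Z}v_i\le\sqrt{\frac{\alpha L}2}\Big(\sum_{i<Z}(\|c_i\|+\|c_{i+1}\|)\Big)^{1/2}\Big(\sum_{i<Z}(\|c_i\|-\|c_{i+1}\|)\Big)^{1/2}\le M\sqrt{L\tau}.
\]
By \eqref{eq:hoeff} and \eqref{eq:ros},
\[
\|Y_i^J\|_{L^{2d}}\le CLMq^i\sqrt{d/m},\qquad
\|Y_i^H\|_{L^{2d}}\le Cv_i\sqrt{d/m}+CLMq^id/m .
\]
Summing over $i$ and using $\kappa d\le N$, we obtain
\[
\|W(\lambda)\|_{L^{2d}}\le CM\kappa\big(\sqrt{\kappa d/N}+\kappa d/N\big)\le CM\kappa\sqrt{\kappa d/N}.
\]

\emph{Step 4: uniformity in $\lambda$.} The map $\Pi_0$ has at most $e^d$ values, so the last bound also holds for $\|W\circ\Pi_0\|_*$. By Lemma~\ref{lem:cont}(c), Lemma~\ref{lem:chain} applies to $Y_i^J$ and to $Y_i^H$ with $a_j=2\gamma_i/m$. Hence
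\[
\|W-W\circ\Pi_0\|_*\le C\kappa\alpha\sum_{i<Z}\gamma_i\sqrt{d/m}\le CM\kappa\sqrt{d/N}.
\]
Thus $\|W\|_*\le CM\kappa\sqrt{\kappa d/N}$, and \eqref{eq:red} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:var} and Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $\bar\phi(\lambda)=\E\phi(\lambda;z)$. Then $\hg-\mg=S+\Delta-\E\Delta$, where
\[
S=\sum_{j=1}^Nb_j\big(\phi(\cdot;z_j)-\bar\phi\big),\qquad
\Delta=\frac1{Un}\sum_u\sum_{j\in V_u}\big(\hat\phi_u(\cdot;z_j)-\phi(\cdot;z_j)\big).
\]
For $j\in V_u$, the sample $z_j$ is independent of the $u$th training set. Conditioning on $z_j$, Lemma~\ref{lem:train} bounds each summand of $\Delta$. The triangle and Jensen inequalities then give $\|\Delta-\E\Delta\|_*\le CM\kappa\cT_d$. No independence between splittings is used.

Now write $b=b'+b''$. By \eqref{eq:size}, the part of $S$ with weights $b'$ has norm at most $2M\kappa\|b'\|_1$. By Lemma~\ref{lem:cont}(b), Lemma~\ref{lem:chain} applies to the other part with $a_j=2M\kappa|b_j''|$. Minimizing over the decomposition gives $\|S\|_*\le CM\kappa\cV_d(b)$.
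\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Inequality \eqref{eq:upper} follows from Lemma~\ref{lem:var} and the triangle inequality. For \eqref{eq:bias}, put $\hat D=\|\theta_0-\hat\theta^*(\lambda)\|$, so that $\|\hat\theta_k-\hat\theta^*\|\le q^k\hat D$. Compare $\hat\phi$ with the copy of \eqref{eq:adjoint} that has $Z$ steps and evaluates all derivatives at $(\lambda,\hat\theta^*)$. By \eqref{eq:p2}, they differ by at most
\[
\kappa L\hat Dq^K+\alpha\kappa M\sum_{i<Z}q^i\omega(\hat Dq^{k(i)}).
\]
Extending that copy to $Z=\infty$ gives the exact hypergradient and changes it by at most $\alpha LM\sum_{i\ge Z}q^i=LMq^Z/\mu$. Take expectations and use the concavity of $\omega$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

The upper bound in \eqref{eq:sharp} is Lemma~\ref{lem:var}. For the upper bound in \eqref{eq:minimax}, use the design consisting of all sets of size $n$. It has $b_j=1/N$, so $\cV_d(b)\le\cT_d$. It remains to prove the lower bounds.

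\subsection{Some auxiliary lemmas}

For an integer $Q\ge1$, put $d_Q=\max\{1,\log Q\}$. Samples will be vectors $z=(z^1,\dots,z^Q)\in\{0,1\}^Q$. We write $\bar z^a$ for the mean of coordinate $a$ over $m$ samples.

\begin{lemma}\label{lem:test}
Let $0<\pi\le1/2$, $d_Q\le\pi N$ and $t=\sqrt{\pi d_Q/N}$. Let $\psi\in C^1[0,1]$ be monotone, with $|\psi'(v)|\ge\Gamma$ whenever $|v-\pi|\le6t$. For every estimator $\hat\psi\in\R^Q$ based on $N$ samples, there is a law $P$ on $\{0,1\}^Q$ with
\[
\E\max_a\big|\hat\psi_a-\E\psi(\bar z^a)\big|^2\ge\Gamma^2t^2/144 .
\]
\end{lemma}

\begin{proof}
Note that $1/N\le t\le\pi$. Let $\Psi(v)=\E\psi(\mathrm{Bin}(m,v)/m)$. Then
\[
\Psi'(v)=m\,\E\big[\psi((Y+1)/m)-\psi(Y/m)\big],\qquad Y\sim\mathrm{Bin}(m-1,v).
\]
For $v\in[\pi,\pi+t/2]$ we have $\operatorname{Var}(Y/m)\le3\pi/N\le3t^2$ and $0\le v-\E Y/m\le1/m\le2t$. By Chebyshev's inequality, with probability at least $2/3$ the interval $[Y/m,(Y+1)/m]$ lies within distance $6t$ of $\pi$. Since $\psi$ is monotone, it follows that $|\Psi(\pi+t/2)-\Psi(\pi)|\ge\Gamma t/3$.

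Let $P_0$ have independent Bernoulli$(\pi)$ coordinates. Let $P_a$ be the same, except that coordinate $a$ has mean $\pi+t/2$, and put $\bar P=Q^{-1}\sum_{a=1}^QP_a^{\otimes N}$. The $Q$ likelihood ratios are independent under $P_0^{\otimes N}$, so
\[
\chi^2(\bar P,P_0^{\otimes N})=\frac1Q\Big[\Big(1+\frac{t^2}{4\pi(1-\pi)}\Big)^N-1\Big]\le\frac{e^{d_Q/2}-1}{Q}\le1 .
\]
The total variation distance is thus at most $1/2$.

Let $F$ be the event $\max_a|\hat\psi_a-\Psi(\pi)|\ge\Gamma t/6$. The error is at least $\Gamma t/6$ on $F$ under $P_0$, and on $F^c$ under each $P_a$. Since $P_0^{\otimes N}(F)+\bar P(F^c)\ge1/2$, one of these laws incurs such an error with probability at least $1/4$.
\end{proof}

\begin{lemma}\label{lem:rad}
For independent fair signs $\varepsilon_j^a$, we have $\E\max_{a\le Q}\big(\sum_jb_j\varepsilon_j^a\big)^2\ge c\,\cV_{d_Q}(b)^2$.
\end{lemma}

\begin{proof}
The theorem of \cite{ms} gives a universal $C_1\ge1$ such that, for all $x>0$,
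\[
\Pr\Big(\sum_jb_j\varepsilon_j>\cV_x(b)/C_1\Big)\ge e^{-C_1x}/C_1 .
\]
Take $x=d_Q/C_1$. Then $\cV_x(b)\ge\cV_{d_Q}(b)/\sqrt{C_1}$, and the probability is at least $1/(eC_1Q)$. Among $Q$ independent copies, one exceeds this level with probability at least $1-e^{-1/(eC_1)}$.
\end{proof}

The hypotheses of the theorem give $\mu\le1/\tau\le L$ and $\kappa\le2L\tau$. Put
\[
\nu=\mu+\frac1{16\tau}\le\min\Big\{\frac L8,\frac{17}{16\tau}\Big\},\qquad
\xi_k=\alpha\sum_{i<k}(1-\alpha\nu)^i,\qquad
\Sigma(h)=\alpha\sum_{i<K}\prod_{l<i}(1-\alpha h_l),
\]
where $h=(h_l)_{l<K}$ has entries in $[\mu,L/4]$. Since $\alpha h_l\le1/2$, the function $\Sigma$ is nonincreasing in each $h_l$. For $K=\infty$, geometric convergence justifies the termwise differentiation below.

\begin{lemma}\label{lem:sens}
We have $\xi_k\le\tau$ for $k\le K$, and $\xi_K\ge c\tau$. If $h_l\le2/\tau$ for all $l$, then
\[
-\sum_l\partial_l\Sigma(h)\ge c\tau^2,\qquad-\sum_l\xi_{k(l)}\,\partial_l\Sigma(h)\ge c\tau^3 .
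\]
\end{lemma}

\begin{proof}
The first claim follows from $\nu\ge\mu$. Let $K_0=\lceil\tau/\alpha\rceil$. Since $1<\tau/\alpha\le K$, we have $2\le K_0\le K$ and $\tau\le\alpha K_0\le2\tau$. The inequality $1-x\ge e^{-2x}$ on $[0,1/2]$ shows that any product of at most $K_0$ factors $1-\alpha h_l$ or $1-\alpha\nu$ is at least $e^{-8}$. Hence $\xi_k\ge c\tau$ for $k\ge K_0/2$.

There are at least $K_0/3$ integers $l$ with $0\le l\le K_0/2-1$. Each of them satisfies $k(l)\ge K_0/2$ and
$-\partial_l\Sigma(h)\ge e^{-8}\alpha^2(K_0-1-l)\ge c\alpha^2K_0$.
All other terms of the two sums have the same sign, so the bounds follow.
\end{proof}

\subsection{Four hard problems}

Fix a smooth odd function $s$ with $0\le s'\le1$, $s(x)=x$ on $[-1,1]$, and $s$ constant on $[2,\infty)$. Put $s_\varrho(x)=\varrho\,s(x/\varrho)$. Write $\theta=(x,y)$, and let $\lambda^{(1)}=e_1^\top\lambda$ be the first coordinate of $\lambda$.

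In case (ii), let $r_1=\max\{\tau\sigma,\,M/L,\,(\sigma/\rho)^{1/(1+\beta)}\}$. Take points $\lambda_1,\dots,\lambda_Q\in\Lambda$ in the hyperplane $\lambda^{(1)}=0$, at mutual distance at least $2r_1$, and define
\[
\zeta(\lambda;z)=\sum_{a=1}^Q(2z^a-1)\Big(1-\frac{\|\lambda-\lambda_a\|^2}{r_1^2}\Big)_+^4 .
\]
At most one summand is nonzero at any point, $\zeta(\lambda_a;z)=2z^a-1$, and $\nabla\zeta(\lambda_a;z)=0$. In case (i), take $Q=1$, $\lambda_1=0$ and $\zeta=2z^1-1$, and let $s_{r_1}$ denote the identity.

Let $\epsilon>0$ be a small universal constant. Put $\delta=\delta_{d_Q}$, $\varpi=\min\{\omega(\delta),1/\tau\}$ and $\sigma_1=\sigma\min\{1,M/(L\delta)\}$. For $0\le\sigma'\le\sigma$, define
\[
g_{\sigma'}=\frac\nu2(x^2+y^2)-\frac L4\lambda^{(1)}y-\epsilon\sigma'\zeta(\lambda;z)\,s_{r_1}(x).
\]
Each term of the rate has its own problem:
\begin{align*}
\text{(A)}\quad&g=g_0,&&\ell=\epsilon M\zeta(\lambda;z)\,s_{r_1}(y);\\
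\text{(B)}\quad&g=g_{\sigma_1},&&\ell=\epsilon L\,s_{M/L}(x)\,s_{M/L}(y);\\
\text{(C)}\quad&g=g_\sigma-\frac{\epsilon\varpi}{2\delta}\,s_\delta(x)\,s_\delta(y)^2,&&\ell=My;\\
\text{(D)}\quad&g=g_0+\frac{z^1y^2}{32\tau\pi_0},\quad \pi_0=\max\Big\{\frac1{2L\tau},\frac1N\Big\},&&\ell=My.
\end{align*}
Problem (D) is used only in case (i).

\lead{The problems belong to $\mathcal P$ for every law of $z$.} The quadratic part of $g$ has $\theta$-Hessian between $\nu I$ and $(L/4)I$, and its full Hessian has norm at most $L/2$. In case (i) the terms containing $\zeta$ are linear, with slope at most $\epsilon\sigma$ in $g$ and $\epsilon M$ in $\ell$.

Every remaining nonlinear term has the form $\epsilon A\varrho^2\,\Xi(w/\varrho)$, where the derivatives of $\Xi$ of orders one to three are bounded by a universal constant. Such a term has gradient at most $C\epsilon A\varrho$, Hessian at most $C\epsilon A$, and Hessian modulus at most $C\epsilon A\min\{1,t/\varrho\}$.
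\begin{itemize}
\item In $g$, the pair $(A,\varrho)$ is $(\sigma'/r_1,r_1)$ or $(\varpi,\delta)$. In both cases $A\le\min\{1/\tau,\omega(\varrho)\}$. Concavity gives $\omega(\varrho)\min\{1,t/\varrho\}\le\omega(t)$.
\item In $\ell$, the pair is $(M/r_1,r_1)$ or $(L,M/L)$. In both cases $A\varrho=M$ and $A\le L$.
\end{itemize}
Since $\nu-\mu=1/(16\tau)$ and $1/\tau\le L$, Assumptions~\ref{as:1} and~\ref{as:3} hold for small $\epsilon$. In (A)--(C) the gradient noise is at most $2\epsilon\sigma$ everywhere. In (D) the population iterates at $\lambda=0$ stay at the origin, where the noise vanishes. So Assumption~\ref{as:2} holds as well.

\lead{The hypergradient at $\lambda_a$.} Consider a splitting with training mean $v=\bar z^a$, and let $\sigma'\in\{0,\sigma_1,\sigma\}$ be the subscript used in $g$. By induction, its iterates at $\lambda_a$ are
\[
x_k=\epsilon\sigma'\xi_k(2v-1),\qquad y_k=0 .
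\]
Indeed, $|x_k|\le\tau\sigma$, so $x_k$ stays in the region where $s_{r_1}$ is the identity. At $y=0$ the $\theta$-Hessian is diagonal, the only nonzero partial derivative of $\ell$ is $\partial_y\ell$, and $\nabla_\lambda\partial_yg=-(L/4)e_1$. Hence, for both ITD and AID,
\begin{equation}\label{eq:explicit}
\hat\phi(\lambda_a;z)=\frac L4\,\partial_y\ell(\hat w_K;z)\,\Sigma(h)\,e_1,\qquad h_l=\partial_y^2\hat G(\hat w_{k(l)}).
\end{equation}
In (B)--(D) this has the form $\psi(v)e_1$, so $\mg(\lambda_a)=\E\psi(\bar z^a)\,e_1$ and Lemma~\ref{lem:test} applies to any estimator of $\mg$.

\lead{Problem (A).} Let the $z^a$ be independent fair bits. Then $\mg(\lambda_a)=0$ and $\hg(\lambda_a)=\frac14\epsilon LM\xi_K\sum_jb_j(2z_j^a-1)e_1$. By Lemmas~\ref{lem:rad} and~\ref{lem:sens},
\begin{equation}\label{eq:A}
\E\sup_\Lambda\|\hg-\mg\|^2\ge cM^2\kappa^2\cV_{d_Q}(b)^2 .
\end{equation}

\lead{Problems (B) and (C).} Assume $d_Q\le N/2$, and take $\pi=1/2$ and $t=\sqrt{d_Q/(2N)}$. On the window $|v-1/2|\le6t$ we have $|x_k|\le12\epsilon\sigma'\tau t$. For $\epsilon\le1/12$, this is at most $M/L$ in (B) and at most $\delta$ in (C).

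In (B), $\psi(v)=\frac14\epsilon L^2\xi_K\,s_{M/L}(x_K)$. It is nondecreasing, with slope at least $\Gamma=cL^2\tau^2\sigma_1$ on the window. Thus
\begin{equation}\label{eq:B}
\Gamma t\ge cM\kappa\min\{1,L\delta/M\}.
\end{equation}

In (C), $\psi(v)=\frac14LM\,\Sigma(h)$ with $h_l=\nu-\epsilon\varpi\,s(x_{k(l)}/\delta)$. For small $\epsilon$, each $h_l$ lies in $[\mu,\min\{L/4,2/\tau\}]$. Each $h_l$ is nonincreasing in $v$, so $\psi$ is nondecreasing. On the window, $dh_l/dv=-2\epsilon^2\varpi\sigma\xi_{k(l)}/\delta$. By Lemma~\ref{lem:sens} we may take $\Gamma=cLM\tau^3\varpi\sigma/\delta$. Thus
\begin{equation}\label{eq:C}
\Gamma t\ge cLM\tau^2\varpi\ge cM\kappa\min\{1,\tau\omega(\delta)\}.
\end{equation}

\lead{Problem (D).} Take $Q=1$, $\pi=\pi_0\in[1/N,1/2]$ and $t=\sqrt{\pi_0/N}\le\pi_0$. Here $h_l=\nu+v/(16\tau\pi_0)\le L/4$ for all $v\in[0,1]$, so $\psi=\frac14LM\,\Sigma(h)$ is nonincreasing. On the window we have $v\le7\pi_0$, and hence $h_l\le2/\tau$. By Lemma~\ref{lem:sens} we may take $\Gamma=cLM\tau/\pi_0$. Thus
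\begin{equation}\label{eq:D}
\Gamma t=\frac{cLM\tau}{\sqrt{\pi_0N}}\ge cM\kappa\min\{1,\sqrt{\kappa/N}\}.
\end{equation}

\subsection{Completion of the proof}

EHG is one particular estimator. It therefore suffices to prove the lower bound in \eqref{eq:minimax}, together with \eqref{eq:A} for $d$ in place of $d_Q$.

In case (i), $d_Q=d=1\le N/2$, so \eqref{eq:A} is already in the required form. Lemma~\ref{lem:test} and the largest of \eqref{eq:B}, \eqref{eq:C} and \eqref{eq:D} give \eqref{eq:minimax}.

In case (ii), a maximal $2r_1$-separated subset of $\Lambda\cap\{\lambda^{(1)}=0\}$ has $Q_1\ge(R/(2r_1))^{p-1}$ points, by comparison of volumes. Choose $R_0$ so that, for all $R\ge R_0$,
\[
\log\frac R{2r_1}\ge\frac12\max\{\log(1+2R/r_0),\,1/\beta\}.
\]
Then $d_{Q_1}\ge d/4$. Both $\cV_d$ and $\cT_d$ are nondecreasing in $d$, and lose at most a factor $2$ when $d$ is divided by $4$. So \eqref{eq:A} with $Q=Q_1$ gives the validation term.

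For the training term, take $Q=\min\{Q_1,\lfloor e^{N/2}\rfloor\}$, so that $\frac14\min\{d,N\}\le d_Q\le N/2$. The condition $\kappa\sigma^2\ge M^2$ gives $L\delta/M\ge\frac12\sqrt{\kappa d_Q/N}$. Hence the larger of \eqref{eq:B} and \eqref{eq:C} is at least $cM\kappa\cT_{d_Q}$. Since $\cT_N=1$, we have $\cT_{d_Q}\ge\frac12\cT_{\min\{d,N\}}=\frac12\cT_d$. Lemma~\ref{lem:test} now gives \eqref{eq:minimax}. \hfill$\square$

\section{Proof of the Results in Sections~\ref{sec:design} and~\ref{sec:gen}}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
The vector $b$ has at most $N_U$ nonzero entries. Summing $b=b'+b''$ over them gives
\[
1\le\|b'\|_1+\sqrt{N_U}\|b''\|\le\max\{1,\sqrt{N_U/d}\}\big(\|b'\|_1+\sqrt d\|b''\|\big),
\]
which is the lower bound. In the two equality cases, $\|b\|^2=1/N_U$. For independent uniform sets, $\E|V_u\cap V_{u'}|=n^2/N$ when $u\ne u'$, so
\[
\E\|b\|^2=\frac1{Un}+\frac{U-1}{UN}\le\frac2{N_U}.
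\]
The upper bounds follow from $\cV_d(b)^2\le\min\{1,d\|b\|^2\}$.
\end{proof}

Problem (A) does not depend on the design, and \eqref{eq:minimax} allows randomized estimators. The lower bound in \eqref{eq:sharp} therefore also holds after averaging over a random design, as used in Section~\ref{sec:design}.

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
Let $\mathcal E=\sup_\Lambda\|\hg-\tg\|$, so that $\E\mathcal E^2\le\mathrm{Err}^2$.

(1) For ITD, $\hg=\nabla\hat f$, so $f-\hat f$ is $\mathcal E$-Lipschitz on $\Lambda$. If $\lambda^*$ minimizes $f$, then
\[
f(\hat\lambda)-f(\lambda^*)\le\hat f(\hat\lambda)-\hat f(\lambda^*)+\operatorname{diam}(\Lambda)\,\mathcal E .
\]
Use $\hat f(\lambda^*)\ge\min_\Lambda\hat f$ and take expectations.

(2) Lemma~\ref{lem:cont}(b), applied to $\hat G_u$ with $K=Z=\infty$, shows that $f$ is $L_f$-smooth. Let $\hat{\mathcal G}_t=L_f(\lambda_t-\lambda_{t+1})$. The optimality condition of the projection gives $\langle\hg(\lambda_t),\hat{\mathcal G}_t\rangle\ge\|\hat{\mathcal G}_t\|^2$. By smoothness,
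\[
L_f\big(f(\lambda_{t+1})-f(\lambda_t)\big)\le-\tfrac12\|\hat{\mathcal G}_t\|^2+\mathcal E\|\hat{\mathcal G}_t\|\le-\tfrac14\|\hat{\mathcal G}_t\|^2+\mathcal E^2 .
\]
The projection is nonexpansive, so $\|\mathcal G(\lambda_t)\|^2\le2\|\hat{\mathcal G}_t\|^2+2\mathcal E^2$. Sum over $t<T$ and take expectations.
\end{proof}

\end{document}
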